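\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\K}{\mathcal{K}}
\newcommand{\tto}{\rightsquigarrow}

\begin{document}
\title{Phase diagrams for maxima of triangular arrays and of mixtures with a truncated heavy-tailed impurity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the linearly normalised maximum of $n^\theta$ i.i.d.\ variables whose distribution depends arbitrarily on $n$, and ask how its limit law can change with $\theta$. Non-degenerate limits turn out to be max-stable for all but countably many $\theta$. We characterise the families of non-degenerate limits that can occur when $\theta$ runs through an open interval. The conditions involve an extreme value index of Baire class one and exceptional sets that are scattered on one side. We then consider the mixture of a Weibull law with a truncated regularly varying impurity, with power-law parameters and hard truncation. A suitable impurity produces any such family, for all truncation exponents outside a set of Hausdorff dimension zero. This set cannot be removed: if a non-degenerate limit exists throughout an open set of hard-truncation parameters, then it is the reversed exponential law.
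\end{abstract}

\section{Introduction}
Let $X_{n1},\dots,X_{nk_n}$ be independent random variables with distribution function (cdf)
\begin{equation}\label{model}
(1-\eps_n)F_1(x)+\eps_n\widetilde F_2(x;M_n),\qquad
\widetilde F_2(x;M)=\frac{F_2(\min(x,M))}{F_2(M)}.
\end{equation}
Here $F_1(x)=1-e^{-\lambda x^\tau}$, $x\ge0$, is a Weibull cdf with $\lambda,\tau>0$. The \emph{impurity} $F_2$ is a continuous cdf on $(0,\infty)$ with $1-F_2(x)=x^{-\alpha}L(x)$, where $\alpha>0$ and $L$ is slowly varying. Panov and Morozova~\cite{PM} studied the row maxima as $\eps_n\to0$ and $M_n\to\infty$, and listed six limit laws. Two are the Gumbel and Fr\'echet laws. The other four require an exact balance between $k_n$, $\eps_n$ and $M_n$.

For an illustration, take no truncation, $L\to1$, $\eps_n=(\log n)^{\alpha/\tau}/n$ and $k_n=\lfloor n^\theta\rfloor$. By Theorem~1 of~\cite{PM}, the limit is Gumbel for $\theta<1$, Fr\'echet for $\theta>1$, and discontinuous for $\theta=1$. We call such a map from exponents to limit laws a \emph{phase diagram}. Our aim is to find out how much richer a phase diagram can be, both in the model~\eqref{model} and in any other triangular array with i.i.d.\ rows.

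It is noted in~\cite{PM} that no general description of the limits of maxima of triangular arrays is available. For a single sequence of sample sizes there is no restriction at all, since the rows can be drawn from $H^{1/k_n}$ for any cdf $H$. Even a fixed distribution can have any limit along a subsequence, see Green~\cite{Green}. Freitas and H\"usler~\cite{FH} give conditions for convergence to a smooth limit. Particular arrays are treated by Anderson, Coles and H\"usler~\cite{ACH} and by Bose, Dasgupta and Maulik~\cite{BDM}, and competing samples by Cao and Zhang~\cite{CZ} and Hu et al.~\cite{Hu}. For sums in a model of the form~\eqref{model}, Panov~\cite{Panov} obtained a diagram with finitely many zones. We know of no earlier description of all possible diagrams.

Section~\ref{general} shows that strong restrictions appear once the exponent is allowed to vary. For every array with i.i.d.\ rows, the conclusion of the Fisher--Tippett--Gnedenko theorem holds for all but countably many exponents (Theorem~\ref{thm1}). Our main result, Theorem~\ref{thm2}, gives a necessary and sufficient condition for a family of laws indexed by an open interval to be a phase diagram.

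In Section~\ref{mixture} we return to~\eqref{model}, with $k_n=n$, $\eps_n=n^{-\beta}$ and $M_n=n^\gamma$. We work in the hard truncation regime, in the terminology of Chakrabarty and Samorodnitsky~\cite{CS}. There this model is as rich as the class of all arrays: each possible diagram is produced by one impurity with a smooth density and $L\to1$, for all $\gamma$ outside a set of dimension zero (Theorem~\ref{thm3}). On the other hand, convergence on an open set of parameters forces the reversed exponential law (Theorem~\ref{thm4}). Section~\ref{examples} contains examples, and the theorems are proved in the appendices.

Several of our tools have well-known relatives. We work with quantile functions, as in de Haan and Ferreira~\cite{dHF}. Lemma~\ref{slide} is analogous to the shift invariance of tangent measures and tangent fields at typical points, due to Preiss~\cite{Preiss} and Falconer~\cite{Falconer}. The links between scattered sets, gauges and Baire's theorem are developed by Freiling and Thomson~\cite{FT1,FT2}. The first step in the proof of Theorem~\ref{thm4} is the Croft--Kingman argument~\cite{Kingman}.

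\section{General triangular arrays}\label{general}
Fix positive numbers $t_n$ with
\begin{equation}\label{tn}
t_n\to\infty,\qquad t_{n+1}/t_n\to1.
\end{equation}
Let $(G_n)$ be any sequence of cdfs on $\R$. For $\theta>0$, consider the maximum of $\lfloor e^{\theta t_n}\rfloor$ independent variables with cdf $G_n$. The main case is $t_n=\log n$.

For cdfs $P_n$ and a non-degenerate cdf $H$, we write $P_n\tto H$ if $P_n(s_n\,\cdot+c_n)\to H$ weakly for some $s_n>0$ and $c_n\in\R$. This determines $H$ up to type. The relation is unaffected if $P_n$ is changed by $o(1)$ in the supremum norm $\|\cdot\|$. Since
\begin{equation}\label{powers}
\|G^a-G^b\|\le|\log(a/b)|,\qquad a,b>0,
\end{equation}
the integer part plays no role. We say that the array \emph{has limit $H$ at $\theta$} if $G_n^{\exp(\theta t_n)}\tto H$. Limits are thus always non-degenerate.

\begin{theorem}\label{thm1}
Assume~\eqref{tn}. For every sequence $(G_n)$ there is a countable set $S\subset(0,\infty)$ such that any limit of the array at a point $\theta\notin S$ is max-stable, that is, of Gumbel, Fr\'echet or reversed Weibull type.
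\end{theorem}
\begin{proof} See Appendix~\ref{app1}. \end{proof}

The second condition in~\eqref{tn} cannot simply be omitted, see the end of Section~\ref{examples}.

To describe all diagrams we need to measure how far a law is from being max-stable. For a cdf $H$, let $H^{\leftarrow}(p)=\inf\{x:H(x)\ge p\}$. Define the \emph{spacing measure} $\nu_H$ on $\R$ by
\[
q_H(y)=H^{\leftarrow}\bigl(\exp(-e^{-y})\bigr),\qquad \nu_H[a,b)=q_H(b)-q_H(a).
\]
Every Radon measure on $\R$ is the spacing measure of a law, which is unique up to location. A change of scale multiplies $\nu_H$ by a constant. The cdf $H$ is non-degenerate iff $\nu_H\ne0$, and continuous iff $\nu_H$ has full support. The max-stable law $\exp\{-(1+\xi x)^{-1/\xi}\}$ with index $\xi\in\R$ has spacing measure
\[
e_\xi(dy)=e^{\xi y}\,dy.
\]
Put $h_\xi(u)=e_\xi[0,u)/e_\xi[0,1)$. For $\delta\ge0$ and an open interval $J$, let $\K(\xi,\delta,J)$ be the set of Radon measures $\nu$, including zero, such that
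\begin{equation}\label{cone}
\bigl|\nu[y,y+u)-h_\xi(u)\,\nu[y,y+1)\bigr|\le\delta\,\nu[y,y+1)
\qquad\text{for all }y\in J,\ u\in[0,1].
\end{equation}
Thus~\eqref{cone} compares ratios of quantile differences with their max-stable values.

A set $E\subset\R$ is \emph{right-scattered} if every non-empty $D\subset E$ has a point $x$ with $(x,x+r)\cap D=\emptyset$ for some $r>0$. \emph{Left-scattered} sets are defined symmetrically. A real function on an interval is of \emph{Baire class one} if it is a pointwise limit of continuous functions. By Lebesgue's theorem, this holds iff preimages of open sets are $F_\sigma$, see~\cite[Section~24]{Kechris}.

Let $(H_\theta)_{\theta\in I}$ be non-degenerate laws indexed by an open interval $I\subset(0,\infty)$, and write $\nu_\theta=\nu_{H_\theta}$. We call this family \emph{admissible} if there is a function $\xi:I\to\R$ of Baire class one such that, for every integer $m\ge1$,
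\begin{align}
E_m^+&=\bigl\{\theta\in I:\nu_\theta\notin\K\bigl(\xi(\theta),1/m,(-m,\infty)\bigr)\bigr\}
\quad\text{is right-scattered},\tag{S1}\label{S1}\\
E_m^-&=\bigl\{\theta\in I:\nu_\theta\notin\K\bigl(\xi(\theta),1/m,(-\infty,m)\bigr)\bigr\}
\quad\text{is left-scattered}.\tag{S2}\label{S2}
\end{align}
The conditions are one-sided because a slightly larger sample explores the upper tail of $H_\theta$, while a slightly smaller one explores its lower tail.

\begin{theorem}\label{thm2}
Assume~\eqref{tn}, and let $(H_\theta)_{\theta\in I}$ be non-degenerate laws indexed by an open interval $I\subset(0,\infty)$. The following statements are equivalent.
\begin{enumerate}[(i)]
\item Some array $(G_n)$ has limit $H_\theta$ at every $\theta\in I$.
\item The family $(H_\theta)_{\theta\in I}$ is admissible.
\item There are continuous cdfs $G^*_t$, $t\ge0$, such that $(G^*_t)^{\exp(\theta t)}\tto H_\theta$ for every $\theta\in I$, as $t\to\infty$ through all real values.
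\end{enumerate}
In this case the function $\xi$ in~\eqref{S1}--\eqref{S2} can be chosen equal to the index of $H_\theta$ at every $\theta$ for which $H_\theta$ is max-stable.
\end{theorem}
\begin{proof} See Appendix~\ref{app2}. \end{proof}

\section{Weibull--truncated RV mixture with power-law parameters}\label{mixture}
Consider~\eqref{model} with the parametrisation used for sums in~\cite{Panov},
\[
k_n=n,\qquad \eps_n=n^{-\beta},\qquad M_n=n^\gamma,\qquad \beta,\gamma>0.
\]
We say that the mixture \emph{has limit $H$ at $(\beta,\gamma)$} if the cdf $P_n$ of $\max_{j\le n}X_{nj}$ satisfies $P_n\tto H$. The truncation is hard in the triangle
\[
\Delta=\{(\beta,\gamma):\ \beta>0,\ \gamma>0,\ \beta+\alpha\gamma<1\}.
\]
This triangle is the disjoint union of the segments
\[
\ell_\theta=\{(1-\theta\gamma,\gamma):0<\gamma<1/\theta\},\qquad\theta>\alpha,
\]
and on $\ell_\theta$ we have $n\eps_n=M_n^\theta$.

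In $\Delta$, conditions (A2) and (M2) of~\cite{PM} hold and $ne^{-\lambda M_n^\tau}\to0$. Theorem~2 of~\cite{PM} asserts that no non-degenerate limit exists in this case. That assertion needs a correction. For the Pareto impurity $F_2(x)=1-x^{-\alpha}$, take $c_n=M_n$ and $s_n=\alpha^{-1}M_n^{1+\alpha-\theta}$. For $x<0$ we get $n\eps_n(F_2(M_n)-F_2(s_nx+c_n))\to-x$. Hence the limit at every point of $\Delta$ is the \emph{reversed exponential law} $\min(e^x,1)$. Its index is $-1$, as for a fixed truncation level, see Beirlant, Fraga Alves and Gomes~\cite{BAG}. The next theorem determines what other impurities can do.

\begin{theorem}\label{thm3}
Fix $\alpha,\lambda,\tau>0$.
\begin{enumerate}[(i)]
\item Let $F_2$ be any impurity. All limits at points of the same segment $\ell_\theta$ have the same type $H_\theta$. There are at most countably many $\theta$ for which $H_\theta$ exists and is not max-stable. If $I\subset(\alpha,\infty)$ is an open interval and every $\ell_\theta$, $\theta\in I$, contains a point at which a limit exists, then $(H_\theta)_{\theta\in I}$ is admissible.
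\item Conversely, let $(H_\theta)_{\theta>\alpha}$ be admissible. Then there are an impurity $F_2$ and a set $Z\subset(0,\infty)$ such that the mixture has limit $H_{(1-\beta)/\gamma}$ at every $(\beta,\gamma)\in\Delta$ with $\gamma\notin Z$. The set $Z$ has Hausdorff dimension zero and contains no rational number. The impurity satisfies $L(x)\to1$ and has a positive $C^\infty$ density to the right of its left endpoint.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app3}. \end{proof}

The set $Z$ is negligible in measure. Except for one diagram, it is necessarily non-meagre.

\begin{theorem}\label{thm4}
Let $F_2$ be any impurity and let $\theta>\alpha$. Suppose that the mixture has a limit at every point of a non-meagre subset of $\ell_\theta$. Then it has a limit at every point of $\ell_\theta$, and this limit is reversed exponential. In particular, if a limit exists at every point of an open subset of $\Delta$, then it is reversed exponential throughout that subset.
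\end{theorem}
\begin{proof} See Appendix~\ref{app4}. \end{proof}

Table~\ref{tab} combines these results with those of~\cite{PM}.

\begin{table}[h]
\centering
\caption{Limits of maxima in~\eqref{model} with power-law parameters, for impurities with $L\to1$}\label{tab}
\medskip
\begin{tabular}{l|l|l}
\hline
Parameters & Possible limits & Source\\ \hline
$\beta\ge1$ & Gumbel & \cite{PM}\\
$1-\alpha\gamma<\beta<1$ & Fr\'echet with parameter $\alpha$ & \cite{PM}\\
$\beta=1-\alpha\gamma$ & $\exp(1-x^{-\alpha})$, $0<x\le1$ & \cite{PM}\\ \hline
$\Delta$, a limit at some point of each $\ell_\theta$ & exactly the admissible families & Theorem~\ref{thm3}\\
$\Delta$, a limit at every point & reversed exponential only & Theorem~\ref{thm4}\\ \hline
\end{tabular}
\end{table}

\section{Examples of phase diagrams}\label{examples}
In this section $I\subset(0,\infty)$ is an open interval, and a diagram means an admissible family on $I$. By Theorem~\ref{thm2}, the statements below describe what triangular arrays can do. For $I=(\alpha,\infty)$ they also describe the mixture, in the sense of Theorem~\ref{thm3}.

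\begin{corollary}\label{cor1}
\begin{enumerate}[(i)]
\item Max-stable laws with indices $\xi(\theta)$, $\theta\in I$, form a diagram if and only if $\xi$ is of Baire class one.
\item For every countable $S\subset I$ there is a diagram whose laws are discontinuous on $S$ and Gumbel outside $S$.
\item Let $S\subset I$ be scattered, that is, let each non-empty subset of $S$ have an isolated point. Arbitrary non-degenerate laws on $S$, with the Gumbel law elsewhere, form a diagram.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) If $\xi$ is of Baire class one, the sets $E_m^\pm$ are empty. The converse is the last statement of Theorem~\ref{thm2}.

(ii) Write $S=\{\theta_1,\theta_2,\dots\}$ and take $\xi\equiv0$. Let $\nu_{\theta_j}$ be Lebesgue measure restricted to $\R\setminus[0,2^{-j})$. Then $\nu_{\theta_j}\in\K(0,2^{1-j},\R)$, so the sets $E_m^\pm$ are finite.

(iii) With $\xi\equiv0$, the sets $E_m^\pm$ are contained in $S$.
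\end{proof}

Part (ii) shows that the exceptional set in Theorem~\ref{thm1} can be any countable set. By part (i), a hard-truncated impurity can give a Fr\'echet limit with any parameter, even one smaller than $\alpha$. There is also a diagram that is Fr\'echet at rational exponents and Gumbel at irrational ones: put $\xi(a/b)=1/b$ for fractions in lowest terms. The opposite arrangement is impossible, because the irrationals in $I$ do not form an $F_\sigma$ set.

We can also say exactly where the discontinuous laws of~\cite[Theorem~1]{PM} may appear. In right-continuous form they are
\begin{equation}\label{PMlaw}
H(x)=e^{-x^{-\alpha}}\,\mathbb I\{x\ge b\},\qquad b>0.
\end{equation}

\begin{corollary}\label{cor2}
Let $S\subset I$. There is a diagram in which $S$ is the set of exponents with a limit of one of the types~\eqref{PMlaw} if and only if $S$ is the union of a right-scattered set and a left-scattered set.
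\end{corollary}
\begin{proof}
The spacing measure of~\eqref{PMlaw} is proportional to $e_{1/\alpha}$ restricted to $[a,\infty)$, where $a=\alpha\log b$. Suppose that it belongs to $\K(\xi,1/m,\R)$. Applying~\eqref{cone} with $u=1/2$ at $y=a-1/2$ and at $y=a$, we get
\[
h_\xi(1/2)\le1/m,\qquad |h_{1/\alpha}(1/2)-h_\xi(1/2)|\le1/m.
\]
This is impossible for $m>2/h_{1/\alpha}(1/2)$. Hence $S\subset E_m^+\cup E_m^-$ for such $m$.

Conversely, let $S=\{\theta_1,\theta_2,\dots\}$ be the disjoint union of a right-scattered set $S^+$ and a left-scattered set $S^-$. (Both are countable by Lemma~\ref{gauge} below.) Take $\xi\equiv1/\alpha$ and $\nu_\theta=e_{1/\alpha}$ outside $S$. At $\theta_j\in S^\pm$ take the law~\eqref{PMlaw} with $a=\pm j$. Its spacing measure lies in $\K(1/\alpha,0,(-\infty,j-1))$ for the upper sign and in $\K(1/\alpha,0,(-j,\infty))$ for the lower sign. Thus $E_m^\pm\setminus S^\pm$ is finite, which gives~\eqref{S1} and~\eqref{S2}.
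\end{proof}

Finally, we illustrate the role of~\eqref{tn}. Let $t_n=n!$, and let $G_n=G$ have the counting measure on $\mathbb Z$ as its spacing measure. Take $\theta=1+\sum_{j\ge2}a_j/j!$ with $a_j\in\{0,1\}$. Then $\theta t_n\to0$ modulo $1$, so by~\eqref{shift} below the limit at $\theta$ is $G$. A law that is not max-stable thus appears at uncountably many exponents.

\section{Conclusion}
The results mark out how far the classification in~\cite{PM} can be extended.
\begin{enumerate}
\item The need for an exact balance of parameters is general. Under~\eqref{tn}, an array with i.i.d.\ rows has limits that are not max-stable at only countably many exponents, and any countable set can occur.
\item On an open interval of exponents, conditions~\eqref{S1}--\eqref{S2} with an index of Baire class one are the only restrictions on the limit laws.
\item Under hard truncation, the mixture~\eqref{model} with power-law parameters attains all these possibilities, for all rational and almost all real truncation exponents. On open sets of such parameters it admits only the reversed exponential law.
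\end{enumerate}

\appendix
\section{Auxiliary results}\label{app0}
Convergence of Radon measures is understood in the vague sense, and $\mu(f)=\int f\,d\mu$. Put $(T_y\mu)(B)=\mu(B+y)$. The map $(y,\mu)\mapsto T_y\mu$ is jointly continuous, and the definition of $q_H$ gives
\begin{equation}\label{shift}
\nu_{H^{\exp(y)}}=T_y\nu_H.
\end{equation}
For $\nu\ne0$ we write $\mu_i\tto\nu$ if $\mu_i/s_i\to\nu$ for some $s_i>0$. Weak convergence of cdfs is equivalent to convergence of their quantile functions at the continuity points of the limit. Therefore $P_i\tto H$ iff $\nu_{P_i}\tto\nu_H$. With the notation
\[
\mu_{n,\theta}=T_{\theta t_n}\nu_{G_n},
\]
the array has limit $H$ at $\theta$ iff $\mu_{n,\theta}\tto\nu_H$.

\begin{lemma}\label{cones}
\begin{enumerate}[(a)]
\item The set $\K(\xi,\delta,J)$ is a closed convex cone. It contains $e_\xi$, and it is contained in $\K(\xi',\delta+|\xi-\xi'|,J)$ for every $\xi'$.
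\item If $\mu_i\tto e_\xi$, $\delta>0$ and $J$ is bounded, then $\mu_i\in\K(\xi,\delta,J)$ for large $i$.
\item Let $\xi_i\to\xi\in\R$, and let all $\mu_i$ give positive mass to one bounded set. Suppose that, for every $m$, we have $\mu_i\in\K(\xi_i,1/m,(-m,m))$ for large $i$. Then $\mu_i\tto e_\xi$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Inequality~\eqref{cone} is preserved by sums and positive multiples, and its left side vanishes for $e_\xi$. For fixed $u$ it passes to a vague limit whenever $y$, $y+u$ and $y+1$ are not atoms of the limit. It extends to all $y\in J$ because both sides are left-continuous in $y$. Finally, $\partial h_\xi(u)/\partial\xi$ is the covariance of $Y$ and $\mathbb I\{Y<u\}$, where $Y$ has cdf $h_\xi$ on $[0,1]$. Hence $|h_\xi(u)-h_{\xi'}(u)|\le|\xi-\xi'|$.

(b) Let $\mu_i/s_i\to e_\xi$. As $e_\xi$ has no atoms, $\mu_i[y,y+u)/s_i\to e_\xi[y,y+u)$ uniformly in $y\in J$ and $u\in[0,1]$. Also, $e_\xi[y,y+1)$ is bounded away from zero on $J$.

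(c) For $k\in\mathbb Z$ put $a_i(k)=\mu_i[k/2,(k+1)/2)$. Inequality~\eqref{cone} with $y=k/2$ and $u=1/2$ gives
\[
a_i(k)=\bigl((1+e^{\xi/2})^{-1}+o(1)\bigr)\bigl(a_i(k)+a_i(k+1)\bigr).
\]
Thus $a_i(k+1)=(e^{\xi/2}+o(1))a_i(k)$ for every $k$. Since all $\mu_i$ charge one bounded set, $a_i(0)>0$ for large $i$. With $s_i=a_i(0)/e_\xi[0,1/2)$ we obtain $\mu_i[k,k+1)/s_i\to e_\xi[k,k+1)$. Now~\eqref{cone} with $y=k$ yields $\mu_i[k,k+u)/s_i\to e_\xi[k,k+u)$ for all $u\in[0,1]$.
\end{proof}

The next lemma transfers information from neighbouring exponents to the limit at $\theta$.

\begin{lemma}\label{slide}
Assume~\eqref{tn}. For a closed cone $\K$ of Radon measures and $N\ge1$, put
\[
A(\K,N)=\{\theta>0:\ \mu_{n,\theta}\in\K\text{ for all }n\ge N\}.
\]
This set is closed in $(0,\infty)$. Suppose that $\mu_{n,\theta}\tto\nu$ and that $\theta$ is the limit of a strictly decreasing (respectively, increasing) sequence in $A(\K,N)$. Then $T_y\nu\in\K$ for all $y\ge0$ (respectively, $y\le0$).
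\end{lemma}
\begin{proof}
Closedness follows from the continuity of $\theta\mapsto\mu_{n,\theta}$. Let $\mu_{n,\theta}/s_n\to\nu$, let $\theta_i\downarrow\theta$ in $A(\K,N)$, and fix $y>0$. Let $n_i$ be the first index for which $y_i:=(\theta_i-\theta)t_{n_i}\ge y$. Then $n_i\to\infty$, and $y_i\to y$ by~\eqref{tn}. Therefore
\[
\mu_{n_i,\theta_i}/s_{n_i}=T_{y_i}\bigl(\mu_{n_i,\theta}/s_{n_i}\bigr)\to T_y\nu.
\]
The left side lies in $\K$ for large $i$, so $T_y\nu\in\K$. The case $y=0$ follows by letting $y\downarrow0$. Increasing sequences are treated in the same way.
\end{proof}

The last lemma is a gauge property of the kind studied in~\cite{FT1,FT2}. It has a symmetric version for left-scattered sets.

\begin{lemma}\label{gauge}
A right-scattered set $E$ is countable. There is a function $r:E\to(0,\infty)$ such that every real number lies in only finitely many of the intervals $(x,x+r(x)]$, $x\in E$.
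\end{lemma}
\begin{proof}
By transfinite recursion, remove one point at a time that is isolated from the right in the remaining set. This gives a well-ordering $\prec$ of $E$ and numbers $r(x)>0$ such that all points of $E\cap(x,x+r(x)]$ precede $x$.

Put $E_z=\{x\in E:z\in(x,x+r(x)]\}$. If $x<x'$ both lie in $E_z$, then $x'\prec x$. So $E_z$ contains no strictly increasing sequence. It is therefore countable, and it has a largest element if it is non-empty. In particular, $E=\bigcup_{z\in\mathbb Q}E_z$ is countable.

Now decrease $r$ so that only finitely many of the $r(x)$ exceed any positive number, and define $E_z$ with the new $r$. On a non-empty $E_z$ we have $r(x)\ge z-\max E_z>0$. Hence $E_z$ is finite.
\end{proof}

\section{Proof of Theorem~\ref{thm1}}\label{app1}
Let $\mathcal F$ be the set of continuous, compactly supported, piecewise linear functions whose graphs have rational vertices. It is a countable vector space over $\mathbb Q$, and it separates Radon measures. For $f\in\mathcal F$ put $\K_f=\{\mu:\mu(f)\ge0\}$. Let $S$ be the union, over $f$ and $N$, of the sets of points of $A(\K_f,N)$ that are isolated from the right in $A(\K_f,N)$. Any subset of $\R$ has only countably many such points, so $S$ is countable.

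Let $\theta\notin S$, $\mu_{n,\theta}\tto\nu$ and $y\ge0$. If $f\in\mathcal F$ and $\nu(f)>0$, then $\theta\in A(\K_f,N)$ for some $N$. Since $\theta\notin S$, Lemma~\ref{slide} applies and gives
\begin{equation}\label{sign}
\nu(f)>0\quad\Longrightarrow\quad (T_y\nu)(f)\ge0.
\end{equation}
Fix $f_0\in\mathcal F$ with $\nu(f_0)>0$, and let $f\in\mathcal F$ be arbitrary. Apply~\eqref{sign} to $f-rf_0$ for rational $r<\nu(f)/\nu(f_0)$, and to $rf_0-f$ for rational $r>\nu(f)/\nu(f_0)$. Letting $r\to\nu(f)/\nu(f_0)$, we get
\[
(T_y\nu)(f)=c(y)\nu(f),\qquad c(y)=(T_y\nu)(f_0)/\nu(f_0).
\]
Thus $T_y\nu=c(y)\nu$. The function $c$ is continuous, it is positive because $T_y\nu\ne0$, and $c(y+y')=c(y)c(y')$. Hence $c(y)=e^{\xi y}$ for some $\xi\in\R$. The measure $e^{-\xi z}\nu(dz)$ is then translation invariant. So $\nu$ is a multiple of $e_\xi$, and the limit is max-stable.\qed

\section{Proof of Theorem~\ref{thm2}}\label{app2}
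Statement (iii) implies (i) with $G_n=G^*_{t_n}$. Steps 1 and 2 show that (i) implies (ii), with $\xi$ as in the last sentence of the theorem. Steps 3--5 show that (ii) implies (iii).

\medskip\noindent\textbf{Step 1. The index function.}
Assume (i). By Theorem~\ref{thm1}, the set $S$ of $\theta\in I$ for which $H_\theta$ is not max-stable is countable. For $\theta\in I\setminus S$, let $\xi_0(\theta)$ be the index of $H_\theta$.

Take continuous, compactly supported $\phi,\psi\ge0$ such that $\phi\not\equiv0$ is supported in $[0,1]$ and $\psi>0$ on $[-1,3]$. Put $\phi_1=\phi(\cdot-1)$ and
\[
g_n(\theta)=\frac{\mu_{n,\theta}(\phi_1)}{\mu_{n,\theta}(\phi+\phi_1+\psi/n)}\in[0,1],
\]
with $0/0=0$. If the denominator vanishes at $\theta$, then $\mu_{n,\theta}[-1,3]=0$, and so the numerator vanishes near $\theta$. Hence $g_n$ is continuous. On $I\setminus S$ we have $g_n\to e^{\xi_0}/(1+e^{\xi_0})$. By a diagonal argument, a subsequence of $(g_n)$ also converges on $S$. Its limit $g:I\to[0,1]$ is of Baire class one.

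Put $\xi=\log(g/(1-g))$ where $0<g<1$, and $\xi=0$ on the remaining set $S_0\subset S$. The preimage under $\xi$ of an open set is the preimage under $g$ of an open set, possibly together with the countable set $S_0$. So it is $F_\sigma$, and $\xi$ is of Baire class one. Clearly $\xi=\xi_0$ outside $S$.

\medskip\noindent\textbf{Step 2. Conditions \eqref{S1} and \eqref{S2}.}
Suppose that a non-empty set $D\subset E_m^+$ has no point isolated from the right. Its closure $P$ in $I$ is locally compact and has no isolated points. Put $\delta=1/(2m)$. For $\rho\in\mathbb Q$ and $N\ge1$, consider the $F_\sigma$ set
\[
B_{\rho,N}=A\bigl(\K(\rho,\delta,(-m,m)),N\bigr)\cap\{\theta\in I:|\xi(\theta)-\rho|<\delta\}.
\]
These sets cover $I\setminus S$. Indeed, if $\theta\notin S$ and $|\xi(\theta)-\rho|<\delta/2$, then Lemma~\ref{cones}(a,b) gives
\[
\mu_{n,\theta}\in\K(\xi(\theta),\delta/2,(-m,m))\subset\K(\rho,\delta,(-m,m))\quad\text{for large }n.
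\]
The countable set $S\cap P$ is meagre in $P$. By Baire's theorem, there are $\rho$, $N$ and an open interval $U$ with $\emptyset\ne P\cap U\subset B_{\rho,N}$.

Choose $\theta\in D\cap U$. It is the limit of a strictly decreasing sequence in $D\cap U$. By Lemma~\ref{slide}, $T_y\nu_\theta\in\K(\rho,\delta,(-m,m))$ for all $y\ge0$. In other words,
\[
\nu_\theta\in\K(\rho,\delta,(-m,\infty))\subset\K(\xi(\theta),1/m,(-m,\infty)).
\]
This contradicts $\theta\in E_m^+$ and proves~\eqref{S1}. The proof of~\eqref{S2} uses increasing sequences and $y\le0$.

\medskip\noindent\textbf{Step 3. Choice of radii.}
Now assume (ii). By Lemma~\ref{gauge}, there is a sequence of distinct points $\theta_1,\theta_2,\dots$ of $I$ that contains all the sets $E_m^\pm$. If $\theta$ is not in this sequence, then $\nu_\theta$ is a multiple of $e_{\xi(\theta)}$, by Lemma~\ref{cones}(c) applied to a constant sequence. Choose bounded, uniformly continuous functions $f_k$ on $\R$ with $f_k\to\xi$ on $I$. They can be obtained by restricting continuous approximations to compact intervals that exhaust $I$, and extending them by constants.

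There are numbers $r_j>0$ such that the following holds for every $\theta\in I$.
\begin{enumerate}
\item[(R1)] For each $m$, only finitely many $j$ satisfy both $\theta_j\in E_m^+$ and $0<\theta-\theta_j\le r_j$. Likewise, only finitely many $j$ satisfy both $\theta_j\in E_m^-$ and $0<\theta_j-\theta\le r_j$.
\item[(R2)] If $|\theta-\theta_j|\le r_j$ along a sequence of indices $j\to\infty$, then $\xi(\theta_j)\to\xi(\theta)$ along it.
\end{enumerate}
For (R1), let $r_m^\pm$ be the functions given by Lemma~\ref{gauge} for $E_m^\pm$. It suffices to require $r_j\le r_m^\pm(\theta_j)$ whenever $m\le j$ and $\theta_j\in E_m^\pm$.

Property (R2) is a version of the gauge description of Baire class one due to Lee, Tang and Zhao~\cite{LTZ}. To obtain it, pick $l_j\ge j$ with $|f_{l_j}(\theta_j)-\xi(\theta_j)|\le1/j$. Decrease $r_j$ so that $|f_{l_j}(x)-f_{l_j}(\theta_j)|\le1/j$ for $|x-\theta_j|\le r_j$. Along the indices in (R2),
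\[
|\xi(\theta_j)-\xi(\theta)|\le2/j+|f_{l_j}(\theta)-\xi(\theta)|\to0.
\]

\medskip\noindent\textbf{Step 4. Construction.}
For fixed $k$, the following conditions hold for all large $t$:
\begin{gather}
2k/t\le\min(r_1,\dots,r_k,1/k),\qquad |\theta_i-\theta_j|\,t\ge4k\quad(i<j\le k),\label{slow1}\\
|f_k(x)-f_k(x')|\le1/k\quad\text{whenever }|x-x'|\le k/t.\label{slow2}
\end{gather}
Hence we can choose integers $k=k(t)\to\infty$ such that they hold for all large $t$. Define a background measure and $k$ inserted measures by
\[
\sigma_t(dz)=\exp\Bigl(\int_0^z f_k(v/t)\,dv\Bigr)dz,\qquad
\pi_{j,t}=T_{-\theta_jt}\bigl(\nu_{\theta_j}+k^{-1}e_{\xi(\theta_j)}\bigr),\quad j\le k.
\]
All of them have full support. The density of $T_{\theta t}\sigma_t$ is proportional to $\exp(\int_0^zf_k(\theta+v/t)\,dv)$. So~\eqref{slow2} gives
\begin{equation}\label{background}
T_{\theta t}\sigma_t\tto e_{\xi(\theta)}\qquad\text{for every }\theta\in I.
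\end{equation}

By~\eqref{slow1}, the windows $W_j=[\theta_jt-k,\theta_jt+k)$, $j\le k$, are separated by gaps of length at least $2k$. Let $\mu_t$ be a positive multiple of $\pi_{j,t}$ on each $W_j$, and a positive multiple of $\sigma_t$ on each of the $k+1$ complementary intervals. Choose the multiples from left to right so that
\begin{equation}\label{match}
\mu_t[b,b+1)=e^{\xi(\theta_j)}\mu_t[b-1,b)\qquad\text{at both endpoints $b$ of each }W_j.
\end{equation}
Let $G^*_t$ be a cdf with spacing measure $\mu_t$. It is continuous because $\mu_t$ has full support. For small $t$ take any continuous cdf.

\medskip\noindent\textbf{Step 5. Convergence.}
We must show that $T_{\theta t}\mu_t\tto\nu_\theta$ for each $\theta\in I$. If $\theta=\theta_j$, then for large $t$ this measure is proportional on $[-k,k)$ to $\nu_{\theta_j}+k^{-1}e_{\xi(\theta_j)}$, and the claim follows.

Let $\theta$ differ from all $\theta_j$. The desired limit is $e_{\xi(\theta)}$, so we may normalise by the mass of $[0,1)$. It is therefore enough to prove convergence along some subsequence of any given sequence $t\to\infty$. If the distance from $\theta t$ to the windows tends to infinity, we use~\eqref{background}.

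Otherwise, along a subsequence there are a constant $C$ and indices $j=j(t)\le k$ with $|\theta-\theta_j|t\le k+C$, and $\theta-\theta_j$ has constant sign. We treat the case $y:=(\theta-\theta_j)t>0$. The other case is symmetric and uses $E_m^-$.

By~\eqref{slow1}, $0<\theta-\theta_j\le\min(r_j,1/k)$ for large $t$. In particular, $j\to\infty$. By (R1), for each $m$ we eventually have
\[
\nu_{\theta_j}\in\K(\xi(\theta_j),1/m,(-m,\infty)).
\]
This cone contains $e_{\xi(\theta_j)}$, and $T_y$ maps it into itself because $y>0$. So it also contains $T_{\theta t}\pi_{j,t}=T_y(\nu_{\theta_j}+k^{-1}e_{\xi(\theta_j)})$. By (R2) and Lemma~\ref{cones}(c),
\begin{equation}\label{insert}
T_{\theta t}\pi_{j,t}\tto e_{\xi(\theta)}.
\end{equation}

After the shift by $\theta t$, the window $W_j$ becomes $[-k-y,b_t)$ with $b_t=k-y\ge-C$. Its left endpoint and all the other windows leave every compact set. Passing to a further subsequence, let $b_t\to b\in[-C,\infty]$. If $b=\infty$, the claim follows from~\eqref{insert}.

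Let $b<\infty$. By~\eqref{background} and~\eqref{insert}, on each compact set a suitable multiple of $T_{\theta t}\mu_t$ is eventually equal to
\[
\mathbb I_{(-\infty,b_t)}\,\pi'_t+a_t\,\mathbb I_{[b_t,\infty)}\,\sigma'_t,
\]
where $a_t>0$, $\pi'_t\to e_{\xi(\theta)}$ and $\sigma'_t\to e_{\xi(\theta)}$. The limit measure has no atoms, so~\eqref{match} and (R2) give
\[
a_t=\frac{e^{\xi(\theta_j)}\,\pi'_t[b_t-1,b_t)}{\sigma'_t[b_t,b_t+1)}
\to\frac{e^{\xi(\theta)}\,e_{\xi(\theta)}[b-1,b)}{e_{\xi(\theta)}[b,b+1)}=1.
\]
Hence $T_{\theta t}\mu_t\tto e_{\xi(\theta)}$ in this case too.\qed

\section{Proof of Theorem~\ref{thm3}}\label{app3}
\noindent\textbf{Step 1. Removing the Weibull component.}
For $\theta>\alpha$ and $F_2(M)>0$, put
\[
\Phi_{M,\theta}(x)=\widetilde F_2(x;M)^{M^\theta}.
\]
We will use the elementary relation
\begin{equation}\label{poisson}
\sup_{0\le v\le1}|(1-v)^N-e^{-Nv}|\to0,\qquad N\to\infty.
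\end{equation}
Let $(\beta,\gamma)\in\ell_\theta$, and write $v_n(x)=1-\widetilde F_2(x;M_n)$. We have $n\eps_n=M_n^\theta$ and $n(1-F_1(M_n/2))\to0$. By~\eqref{poisson}, both $P_n(x)$ and $\Phi_{M_n,\theta}(x)$ equal $\exp(-M_n^\theta v_n(x))+o(1)$, uniformly in $x\ge M_n/2$. Moreover,
\[
M_n^\theta v_n(M_n/2)\sim(2^\alpha-1)M_n^{\theta-\alpha}L(M_n)\to\infty.
\]
So both cdfs tend to zero uniformly in $x\le M_n/2$. We conclude that
\begin{equation}\label{reduce}
\|P_n-\Phi_{n^\gamma,\theta}\|\to0.
\end{equation}
Next, let $M\le M'$ and $a=F_2(M)/F_2(M')$. Then $a\widetilde F_2(\cdot;M)\le\widetilde F_2(\cdot;M')\le\widetilde F_2(\cdot;M)$. Together with~\eqref{powers}, this gives
\begin{equation}\label{change}
\|\Phi_{M,\theta}-\Phi_{M',\theta}\|\le M^\theta\log\frac{F_2(M')}{F_2(M)}+\theta\log\frac{M'}M.
\end{equation}

\medskip\noindent\textbf{Step 2. Proof of (i).}
We construct one array that captures the limits at all points of $\Delta$. Let $R_i$ maximise $F_2(x)-2^{-i}x$ over $x\ge2^i$. This function is at least $-1$ at $2^i$ and is below $-1$ beyond $2^{i+1}$. Hence $R_i\in[2^i,2^{i+1}]$, and
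\[
F_2(x)-F_2(R_i)\le2^{-i}(x-R_i),\qquad x\ge R_i.
\]
Given $(\beta,\gamma)\in\ell_\theta$, put $n_i=\lceil R_i^{1/\gamma}\rceil$. Then $n_i^\gamma/R_i=1+O(1/n_i)$, and so $F_2(n_i^\gamma)-F_2(R_i)=O(1/n_i)$. Since $R_i^\theta\le n_i^{1-\beta}$, inequality~\eqref{change} yields
\[
\|\Phi_{R_i,\theta}-\Phi_{n_i^\gamma,\theta}\|=O(n_i^{-\beta})\to0.
\]
By~\eqref{reduce}, a limit of the mixture at $(\beta,\gamma)$ is thus the limit at $\theta$ of the array $G_i=\widetilde F_2(\cdot;R_i)$ with $t_i=\log R_i$, defined for large $i$. This array does not depend on $(\beta,\gamma)$, and $t_i\sim i\log2$ satisfies~\eqref{tn}. The three claims of (i) now follow from the convergence to types theorem, Theorem~\ref{thm1} and Theorem~\ref{thm2}, respectively.

\medskip\noindent\textbf{Step 3. The impurity in (ii).}
Let $G^*_t$ be given by Theorem~\ref{thm2}(iii) with $I=(\alpha,\infty)$. For $i\ge0$ put
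\[
x_i=e^{\sqrt i},\qquad p_i=x_i^{-\alpha}-x_{i+1}^{-\alpha}.
\]
Then $\sum p_i=1$, $x_{i+1}/x_i\to1$ and $p_i\sim\alpha x_i^{-\alpha}/(2\sqrt i)$.

Enumerate the positive rationals. Choose a closed interval $C_i\subset(x_i,x_{i+1})$, of positive length at most $e^{-i}$, that contains no number $n^\gamma$ with $n\ge1$ and $\gamma$ among the first $i$ rationals. Only finitely many points have to be avoided.

The cdf $(G^*_{\sqrt i})^{1/p_i}$ is continuous. It can therefore be approximated within $e^{-i}$ in the supremum norm by a cdf with a compactly supported $C^\infty$ density. After an increasing affine change of variable $A_i$, we obtain a $C^\infty$ cdf $V_i$ concentrated on $C_i$ such that
\begin{equation}\label{cluster}
\bigl\|V_i-(G^*_{\sqrt i}\circ A_i)^{1/p_i}\bigr\|\le e^{-i}.
\end{equation}
Define
\[
F_0=\sum_{i\ge0}p_iV_i,\qquad F_2(x)=\max\{0,F_0(x)-e^{-x}\}.
\]
Then $F_2$ is a continuous cdf on $(0,\infty)$ with a positive $C^\infty$ density to the right of its left endpoint. Since $1-F_0(x_i)=x_i^{-\alpha}$ and $x_{i+1}/x_i\to1$, monotonicity gives $L(x)\to1$.

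\medskip\noindent\textbf{Step 4. Truncation between the intervals $C_i$.}
Fix $\theta>\alpha$, and let $M\to\infty$ outside $\bigcup_i C_i$. Let $C_i$ be the last of these intervals to the left of $M$. Then $x_i<M<x_{i+2}$, so $M\sim x_i$ and
\[
N:=M^\theta p_i/F_2(M)\sim e^{\theta\sqrt i}p_i\to\infty.
\]
Uniformly in $x\ge x_i$,
\[
F_2(M)-F_2(\min(x,M))=p_i(1-V_i(x))+O(e^{-x_i}).
\]
As $M^\theta e^{-x_i}\to0$, two applications of~\eqref{poisson} give
\[
\Phi_{M,\theta}(x)=e^{-N(1-V_i(x))}+o(1)=V_i(x)^N+o(1),
\]
uniformly in $x\ge x_i$. Since $V_i(x_i)=0$, it follows that $\|\Phi_{M,\theta}-V_i^N\|\to0$. By~\eqref{cluster},
\[
\bigl\|V_i^N-(G^*_{\sqrt i}\circ A_i)^{N/p_i}\bigr\|\le Ne^{-i}\to0.
\]
Finally, $N/p_i\sim e^{\theta\sqrt i}$. So~\eqref{powers} and the choice of $G^*_t$ show that $\Phi_{M,\theta}\tto H_\theta$.

\medskip\noindent\textbf{Step 5. The exceptional set.}
Let $Z$ be the set of $\gamma>0$ such that $n^\gamma\in\bigcup_iC_i$ for infinitely many $n$. By Step~4 and~\eqref{reduce}, the mixture has limit $H_\theta$ at each $(\beta,\gamma)\in\ell_\theta$ with $\gamma\notin Z$. By the choice of $C_i$, the set $Z$ contains no rational number.

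Fix $\gamma_0>0$. If $\gamma\ge\gamma_0$ and $n^\gamma\in C_i$, then $2\le n\le x_{i+1}^{1/\gamma_0}$. For given $n$ and $i$, such $\gamma$ lie in an interval of length at most $e^{-i}/\log n\le2e^{-i}$. Every point of $Z\cap[\gamma_0,\infty)$ lies in these intervals for infinitely many $i$, and
\[
\sum_i e^{\sqrt{i+1}/\gamma_0}\,(2e^{-i})^s<\infty\qquad\text{for every }s>0.
\]
Hence $Z\cap[\gamma_0,\infty)$ has Hausdorff dimension zero, and so does $Z$.\qed

\section{Proof of Theorem~\ref{thm4}}\label{app4}
\noindent\textbf{Step 1. Convergence along all truncation levels.}
By Theorem~\ref{thm3}(i), all limits on $\ell_\theta$ have the same type $H$. Let $d_L$ be the L\'evy metric, and put
\[
D(M)=\inf_{s>0,\,c\in\R}d_L\bigl(\Phi_{M,\theta}(s\,\cdot+c),H\bigr).
\]
We have $|D(M)-D(M')|\le\|\Phi_{M,\theta}-\Phi_{M',\theta}\|$. So $D$ is continuous on $\{F_2>0\}$ by~\eqref{change}. By assumption and~\eqref{reduce}, $D(n^\gamma)\to0$ for a non-meagre set of $\gamma$.

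Suppose that the open set $O=\{M:D(M)>\delta\}$ is unbounded for some $\delta>0$. For $0<a<b$ and any $N$, the union $\bigcup_{n\ge N}(n^a,n^b)$ contains a half-line, and so it meets $O$. Thus $\bigcup_{n\ge N}\{\gamma>0:n^\gamma\in O\}$ is open and dense. Intersecting over $N$, we find that $D(n^\gamma)>\delta$ infinitely often for all $\gamma$ outside a meagre set. This is a contradiction. Hence
\begin{equation}\label{allM}
\Phi_{M,\theta}\tto H\qquad\text{as $M\to\infty$ through all real values.}
\end{equation}
By~\eqref{reduce}, the limit exists at every point of $\ell_\theta$.

\medskip\noindent\textbf{Step 2. A functional equation.}
For $p>0$ put $Q(p)=F_2^{\leftarrow}(e^{-p})$ and $w(p)=Q(p)^{-\theta}$. Since $F_2$ is continuous, $Q$ is strictly decreasing and $F_2(Q(p))=e^{-p}$. By the inversion theorem for regularly varying functions~\cite[Theorem~1.5.12]{BGT}, $Q$ is regularly varying at zero with index $-1/\alpha$. So $w$ has index $\theta/\alpha>1$. By the uniform convergence theorem~\cite[Theorem~1.5.2]{BGT}, as $p\downarrow0$,
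\begin{equation}\label{neglect}
w(p)=o(p),\qquad w(p+hw(p))/w(p)\to1\quad\text{for every }h\ge0.
\end{equation}

For $z>0$, the quantile of $\Phi_{Q(p),\theta}$ at level $e^{-z}$ is exactly $Q(p+zw(p))$. Let $\omega_p$ and $\omega$ be the Stieltjes measures on $(0,\infty)$ of the non-decreasing functions $z\mapsto-Q(p+zw(p))$ and $z\mapsto-H^{\leftarrow}(e^{-z})$. By~\eqref{allM}, there are $s(p)>0$ such that
\[
\omega_p/s(p)\to\omega\ne0\qquad\text{vaguely on $(0,\infty)$, as }p\downarrow0.
\]
Fix $h\ge0$ and put $p'=p+hw(p)$. For Borel sets $B\subset(0,\infty)$,
\[
\omega_{p'}(B)=\omega_p\Bigl(h+\frac{w(p')}{w(p)}B\Bigr).
\]
So~\eqref{neglect} gives $\omega_{p'}/s(p)\to T_h\omega$ on $(0,\infty)$, while $\omega_{p'}/s(p')\to\omega$. Take a continuous $f$ with compact support in $(0,\infty)$ and $\omega(f)>0$. Comparing the two limits, we get
\[
\frac{s(p')}{s(p)}\to a(h):=\frac{(T_h\omega)(f)}{\omega(f)},\qquad T_h\omega=a(h)\,\omega\quad\text{on }(0,\infty).
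\]
The function $a$ is continuous, $a(0)=1$ and $a(h+h')=a(h)a(h')$. Hence $a(h)=e^{\kappa h}$ and $\omega(dz)=Ce^{\kappa z}dz$ for some $\kappa\in\R$ and $C>0$.

\medskip\noindent\textbf{Step 3. Regular variation forces $\kappa=0$.}
Write $p^+=p+w(p)$ and $d(p)=Q(p^+)-Q(p^{++})$. By Step~2, $d(p)/s(p)\to\omega(1,2)>0$ and $s(p^+)/s(p)\to e^\kappa$. Also, $p^{++}/p\to1$. Therefore
\begin{equation}\label{geom}
d(p^+)/d(p)\to e^\kappa,\qquad d(p)=o(Q(p)),\qquad p\downarrow0.
\end{equation}
Start from a small $u_0>0$ and put $u_{j+1}=u_j^+$. Let $J$ be the first index with $u_J\ge2u_0$. It is finite because $w$ is increasing. As $u_0\downarrow0$, we have $u_1\sim u_0$ and $u_{J+2}\sim2u_0$. Hence
\[
\sum_{j=0}^Jd(u_j)=Q(u_1)-Q(u_{J+2})\sim(1-2^{-1/\alpha})\,Q(u_0).
\]
Suppose that $\kappa\ne0$. By~\eqref{geom}, the ratios of consecutive terms of this sum are uniformly close to $e^\kappa\ne1$. Comparison with a geometric series shows that the sum is $O(d(u_0)+d(u_J))=o(Q(u_0))$, a contradiction.

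Thus $\kappa=0$, and $H^{\leftarrow}(e^{-z})$ is a decreasing affine function of $z$. This means that $H$ is reversed exponential. The last claim of the theorem follows because an open subset of $\Delta$ meets each $\ell_\theta$ in a relatively open set.\qed

\end{document}
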